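# The Critical Width of Weakly Coupled ReLU Implicit Networks Is $\lambda_0^{-5/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2022) state that a randomly initialized ReLU implicit network trains to zero loss at rate $\lambda_0$, the least eigenvalue of the ReLU feature covariance. They ask for width of order $\lambda_0^{-2}$ for gradient flow and $\lambda_0^{-1}$ for gradient descent, at every small gain $\gamma$ of the implicit layer. We show that, for a fixed number of samples and a weakly coupled implicit layer, the correct exponent is $5/3$. If $\gamma\le 2/\sqrt m$ and no two inputs are nearly antipodal, width $m=\lambda_0^{-5/3}\operatorname{polylog}(1/\lambda_0)$ already gives the rate $\lambda_0$. Conversely, on an explicit set of seven points, at width $\lambda_0^{-5/3}/\operatorname{polylog}(1/\lambda_0)$ and small enough gain, the loss stays above a multiple of $\lambda_0^{1/3}$ until time $\lambda_0^{-5/4}$. The gradient descent theorem therefore fails as stated, and no version of it that is uniform in the gain can have an exponent below $5/3$.

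## 1 Introduction

**1) Background and Motivation:** Convergence theorems for wide networks depend on the sample size $n$ and on the conditioning of the data. For implicit networks, Gao et al. (2022) measure conditioning by
$$\lambda_0=\lambda_{\min}(G^\infty),\qquad G^\infty=\mathbb E_{w\sim N(0,I)}[\sigma(Xw)\sigma(Xw)^T].$$
Their Theorem 3.1 gives gradient flow the rate $e^{-\lambda_0t}$ at width $\tilde\Omega(n^2/\lambda_0^2)$. Their Theorem 3.2 gives gradient descent the corresponding rate at width $\tilde\Omega(n^2/\lambda_0)$.

Both exponents are natural. Width $\lambda_0^{-1}$ makes the initial Gram matrix well conditioned. Width $\lambda_0^{-2}$ keeps it well conditioned on the whole ball that training could reach. This leaves open how much width the actual trajectory needs, which is the question answered here.

**2) Preliminaries of Implicit Deep Learning:** We use the model of Gao et al. With $\sigma$ the ReLU and $\tilde\gamma=\gamma/\sqrt m$,
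$$\phi=\frac{\sigma(Wx)}{\sqrt m},\qquad z=\sigma(\tilde\gamma Az+\phi),\qquad \hat y=u^Tz+v^T\phi. \tag{1}$$
All of $\theta=(A,W,u,v)$ is trained on $\frac12\|r\|^2$, where $r=y-\hat y\in\mathbb R^n$. We write $w_k$ for row $k$ of $W$, and $c_k=u_k+v_k$. At $\gamma=0$, the model is the two-layer network $m^{-1/2}\sum_kc_k\sigma(w_k\cdot x)$. The *kink* of unit $k$ is the hyperplane $w_k\cdot x=0$.

**3) Main Results:** The exponent comes from comparing two lengths. Training moves the parameters by up to $\lambda_0^{-1/2}$, so a typical unit moves by $(m\lambda_0)^{-1/2}$. Three inputs at spacing $\delta$ on a great circle have $\lambda_0\asymp\delta^3$, and fitting generic labels requires a kink between them. The two lengths agree when $(m\lambda_0)^{-1/2}=\lambda_0^{1/3}$, that is, when $m=\lambda_0^{-5/3}$.

The contributions are as follows.

(i) Above this width, the motion cannot concentrate on the few units whose kinks separate nearby inputs. This improves the exponent from $2$ to $5/3$ for $0\le\gamma\le2/\sqrt m$ (Theorem 3.1).

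(ii) Below this width, fitting one pair of inputs can sweep the kinks out of a distant triple, and training stalls (Theorem 3.2).

(iii) Both results transfer to gradient descent with small steps. In particular, width $\tilde\Omega(n^2/\lambda_0)$ does not guarantee the rate $\lambda_0$ (Theorem 3.3).

The lower bound applies to any theorem that covers all small gains, as those of Gao et al. do. We do not determine the exponent at a fixed positive gain, or the best dependence on $n$.

**Notation:** Throughout, $n$ is fixed, $m\to\infty$ and $\ell=\log m$. The constants $C$ and those in $O(\cdot)$ and $\asymp$ depend only on $n$. "With high probability" means with probability $1-o(1)$, uniformly in the data. We write $x^\pm=\max(\pm x,0)$, $\Delta f=f(t)-f(0)$, and $\operatorname{TV}$ for total variation in time. Unmarked integrals run over $[0,t]$.

## 2 Well-Posedness and Gradient Computation

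**Assumption 1 (Random Initialization).** All entries are independent. Those of $A$ and $W$ are $N(0,1)$, and those of $u$ and $v$ are Rademacher.

**Assumption 2 (Training Data).** $\|x_i\|=1$, $|y_i|\le1$ and $x_i\cdot x_j\ge-1/2$ for all $i,j$.

The last condition holds, for example, for images with nonnegative pixels. Only the span of the inputs matters, so we take the input dimension to be at most $n$. Call a unit *strong* if $c_k(0)=\pm2$ and *weak* if $c_k(0)=0$.

**Lemma 2.1.** With high probability, the following hold at initialization.

(i) $\|A\|\le3\sqrt m$, $\|W\|_F\le C\sqrt m$, $\|w_k\|\le\ell$ and $\|A\phi(x_i)\|_\infty\le\ell$. At $\gamma=0$, $|\hat y_i|\le\sqrt\ell$ and $|\hat y_i-\hat y_j|\le\ell\|x_i-x_j\|$.

(ii) Let $H$ be any Boolean combination of at most 20 half-spaces, and let $c\in\{0,\pm2\}$. The fraction of units with $w_k\in H$ and $c_k=c$ is within $\ell/\sqrt m$ of its expectation, simultaneously for all $H$ and $c$.

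(iii) If $\lambda_0\ge m^{-2/3}$, then $\frac2m\sum_{k\text{ strong}}\sigma(Xw_k)\sigma(Xw_k)^T\succeq\frac34\lambda_0I$.

The continuous time analysis is deterministic on this event.

### 2.1 Backward pass and gradient flow

When $\tilde\gamma\|A\|<1$, the equilibrium in (1) is unique by contraction. Let $D$ and $E$ be the diagonal matrices of ReLU derivatives in the implicit and feature layers, and put $g=(I-\tilde\gamma DA)^{-T}u$. Implicit differentiation gives
$$\nabla_u\hat y=z,\quad\nabla_v\hat y=\phi,\quad\nabla_A\hat y=\tilde\gamma Dg\,z^T,\quad\nabla_W\hat y=m^{-1/2}E(Dg+v)x^T. \tag{2}$$

Gradient descent uses $\sigma'(0)=0$ and a step size $\alpha$. A *gradient flow* is any locally uniform limit of its interpolated trajectories as $\alpha\to0$. Such limits exist by the Arzelà–Ascoli theorem. For almost every $t$, they satisfy
$$\dot\theta\in\operatorname{conv}\Big\{\sum_ir_i\nabla\hat y_i\Big\}, \tag{3}$$
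where each occurrence of $\sigma'(0)$ ranges over $[0,1]$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. The chain rule therefore holds for every choice of $\sigma'(0)$, and every solution of (3) obeys
$$\tfrac{d}{dt}\|r\|^2=-2\|\dot\theta\|^2. \tag{4}$$
At $\gamma=0$, a gradient flow satisfies, for some $\sigma'_{ik}\in\partial\sigma(w_k\cdot x_i)$,
$$\dot w_k=\frac{c_k}{\sqrt m}\sum_ir_i\sigma'_{ik}x_i,\qquad \dot c_k=\frac2{\sqrt m}\sum_ir_i\sigma(w_k\cdot x_i). \tag{5}$$

### 2.2 Weak coupling

We call the network *weakly coupled* if $\gamma\le2/\sqrt m$. This range contains every gain for which the initialization meets the well-posedness criterion $\|\tilde\gamma A\|_{\infty\to\infty}<1$ of El Ghaoui et al. (2021).

**Lemma 2.2.** Let $\gamma\le2/\sqrt m$ and $\|\theta-\theta(0)\|\le m^{3/10}$. Then (1) is well-posed and $\hat y_i=m^{-1/2}\sum_kc_k\sigma(w_k\cdot x_i)+O(1)$. Along (3) there are $\pi_k\ge0$, with $\sum_k\pi_k^2\le C\|r\|^2/m$, such that every unit with $\min_i|w_k\cdot x_i|\ge Cm^{-1/5}$ satisfies
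$$\dot w_k=\frac{c_kG_k}{\sqrt m}+O(\pi_k),\qquad \dot u_k,\ \dot v_k=\frac{G_k\cdot w_k}{\sqrt m}+O(\pi_k),\qquad G_k=\sum_{i:\,w_k\cdot x_i>0}r_ix_i.$$

Both lemmas are proved in Appendix A.1.

## 3 The Critical Width of the Gradient Descent Method

### 3.1 Continuous time analysis: convergence

The first ingredient is a sup-norm bound for the inverse of a Gram matrix, uniform over the distances between the points. Take $p\le n$ distinct inputs and order them as $s_1,\dots,s_p$, choosing each as far as possible from its predecessors. Let $s_{j'}$ be the nearest predecessor of $s_j$, with $s_{1'}=0$. Define
$$b_j=\|s_j-s_{j'}\|,\qquad\chi_j(w)=\mathbf 1[w\cdot s_j>0]-\mathbf 1[w\cdot s_{j'}>0],\qquad\Gamma_{ij}=\mathbb E[\chi_i\chi_j].$$

**Lemma 3.1.** Let $\hat\Gamma$ be symmetric with $\max_{ij}|\hat\Gamma_{ij}-2\Gamma_{ij}|=o(\min_jb_j)$. Then $\hat\Gamma\succeq\operatorname{diag}(b)/C$, and every $\mu\in\mathbb R^p$ satisfies
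$$\|\mu\|_\infty\le C\max_j|(\hat\Gamma\mu)_j|/b_j.$$

In the application, $\mu_j$ measures how far the kinks between $s_j$ and $s_{j'}$ have moved. The quantity $\sqrt m(\hat\Gamma\mu)_j$ is the resulting change in $\hat y(s_j)-\hat y(s_{j'})$. The predictions stay bounded, so the lemma limits how far these kinks can move.

**Lemma 3.2.** Let $\gamma\le2/\sqrt m$ and $\lambda_0\ge m^{-3/5}\ell^{80n^2}$. Then every solution of (3) has length at most $m^{3/10}$ and satisfies $\|\dot\theta\|^2\ge\frac12\lambda_0\|r\|^2$ for almost every $t$.

The proofs are in Appendices A.2 and A.3. Combining Lemma 3.2 with (4) gives the upper bound.

**Theorem 3.1 (Convergence above the Critical Width).** Suppose Assumptions 1 and 2 hold and $\lambda_0\ge m^{-3/5}(\log m)^{80n^2}$. With high probability, for every $\gamma\in[0,2/\sqrt m]$, every solution of (3) remains well-posed and satisfies
$$\|r(t)\|^2\le e^{-\lambda_0t}\|r(0)\|^2\qquad\text{for all }t\ge0.$$

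### 3.2 Continuous time analysis: a matching lower bound

Let $K$ be a sufficiently large absolute constant, and set
$$L=\ell^{20},\quad\Lambda=\ell^K,\quad\delta=(\Lambda L\sqrt m)^{-2/5},\quad a=\Lambda\delta^{3/2},\quad\kappa=L^2\delta,\quad\rho=\sqrt\delta. \tag{6}$$
With $\xi=(1,-2\cos\delta,1)$, the data are the following seven points of $\mathbb R^4$. They satisfy Assumption 2.

| Group | Inputs | Labels |
|---|---|---|
| triple | $x_j=(\cos j\delta,\ \sin j\delta,\ 0,\ 0)$, $j=-1,0,1$ | $\rho\xi$ |
| pair | $x'_\pm=(0,\ \pm\sin a,\ \cos a,\ 0)$ | $\mp1$ |
| two pins | $x''_\pm=(\cos\kappa/\sqrt2,\ -\sin\kappa,\ 0,\ \pm\cos\kappa/\sqrt2)$ | $0$ |

**Lemma 3.3.** For these data, $\lambda_0\asymp\delta^3$.

Each group has a role. Fitting the pair slowly builds a slope of order $1/a$ along the second coordinate. The triple needs slope zero, and its residual resists by pushing its kinks to its two ends. The labels of the triple call for convex kinks, which would normally return. The pins prevent this by carrying those kinks a little further, to where the triple no longer pulls on them.

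**Lemma 3.4.** On these data, with $\gamma=0$, every gradient flow satisfies $|\xi\cdot(\hat y_{-1},\hat y_0,\hat y_1)|=o(\rho)$ for $a^{-2}\le t\le\delta^{-3.9}$.

The proofs are in Appendices A.4 and A.5. Lemma 3.4 gives $\|r(\delta^{-3.9})\|^2\ge5\delta$, and the loss is monotone by (4).

**Theorem 3.2 (Stalling below the Critical Width).** For every large $m$, the seven-point data have $\lambda_0\asymp m^{-3/5}(\log m)^{-K'}$, where $K'$ is an absolute constant. Under Assumption 1, with high probability, every gradient flow with $\gamma=0$ satisfies
$$\|r(t)\|^2\ge\lambda_0^{1/3}/C\qquad\text{for all }t\le\lambda_0^{-5/4}.$$

By Lemma 2.1(iii), the initial Gram matrix has least eigenvalue at least $3\lambda_0/8$. Training $v$ alone would therefore converge at rate $\Omega(\lambda_0)$. The stall is caused by training the features.

### 3.3 Discrete time analysis

Let $r^{(j)}$ be the residual after $j$ steps of gradient descent.

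**Theorem 3.3 (Critical Width of Gradient Descent).**

(i) Under the hypotheses of Theorem 3.1, with high probability, for every $t\ge0$,
$$\limsup_{\alpha\to0}\ \sup_{0\le\gamma\le2/\sqrt m}\Big(\|r^{(\lfloor t/\alpha\rfloor)}\|^2-e^{-\lambda_0t}\|r^{(0)}\|^2\Big)\le0.$$

(ii) Fix a large $m$ and the seven-point data. For every small enough $\alpha$ outside a countable set, there is $\gamma_0>0$ with the following property. For each $\gamma\in(0,\gamma_0)$, with probability at least $0.99$,
$$\|r^{(j)}\|^2\ge\lambda_0^{1/3}/C\qquad\text{for all }j\le\lambda_0^{-5/4}/\alpha.$$

The proof is in Appendix A.6. In (ii), the width exceeds $n^2/\lambda_0$ by a power of $1/\lambda_0$. Theorem 3.2 of Gao et al., with constants independent of $\gamma$, would make the final loss at most $\ell^2\exp(-\lambda_0^{-1/4}/3)$. It therefore cannot hold as stated.

## 4 Related Works

The Gram matrix method goes back to Du et al. (2019). The last-layer form used for implicit networks follows Nguyen (2021). From random initialization, Gao et al. (2022, Theorem 3.1) and Gao and Gao (2022) need width proportional to $\lambda_0^{-2}$. Ling et al. (2023) have the same exponent for the covariance of the equilibrium features.

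For two-layer networks, Du et al. (2019) and Song and Yang (2019) need the inverse fourth power of the least tangent kernel eigenvalue. For two nearby inputs, this is again $\lambda_0^{-2}$. To our knowledge, the exponent $5/3$ is new even at $\gamma=0$. Smaller widths are available with a modified initialization (Munteanu et al., 2022; Gao and Gao, 2022) or with frozen features (Oymak and Soltanolkotabi, 2020).

Munteanu et al. (2022) derive width lower bounds from expressivity and from the initial kernel. Neither obstruction is present in our example. Williams et al. (2019) describe how samples attract and repel kinks. Holzmüller and Steinwart (2022) prove that training can fail when zero initial biases place all kinks away from the data. In our example, the kinks start in the right place and training removes them.

Several tools are borrowed. The path length argument follows Oymak and Soltanolkotabi (2020). The power series bound in Lemma 3.1 is a quantitative form of the Hermite argument used by them and by Gao et al. Its use for conditional variances is the idea of local nondeterminism for Gaussian fields. Identity (4) is a case of the nonsmooth chain rule of Bolte and Pauwels (2021).

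## 5 Conclusion and Future Work

For fixed $n$, weak coupling and data satisfying Assumption 2, the width that guarantees the rate $\lambda_0$ is $\lambda_0^{-5/3}$, up to logarithmic factors. Several questions remain. At a fixed positive gain, the implicit layer has kinks of its own, and the exponent may differ. Our discrete time results give no explicit step size. Finally, the example stalls for a polynomially long time, and we do not claim that it stalls forever.

## A Appendix

### A.1 Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* Part (i) follows from Gaussian tail bounds and Chebyshev's inequality. For (ii), a class of bounded VC dimension has expected uniform deviation $O(m^{-1/2})$ (Vershynin, 2018, Chapter 8).

For (iii), truncate to $\|w_k\|\le\ell$. The summands are independent and positive semidefinite, have norm at most $2n\ell^2/m$, and have total mean $G^\infty+o(1/m)$. The matrix Chernoff inequality (Tropp, 2012) bounds the failure probability by $n\exp(-m\lambda_0/(C\ell^2))$. ∎

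*Lemma 2.2.* We have $\tilde\gamma\|A\|\le8/\sqrt m$. Hence $\|z-\phi\|\le C/\sqrt m$, and $\|g-u\|\le C$ for every choice of $D$. The first bound gives the formula for $\hat y$. Also,
$$\|Az\|_\infty\le\|A(0)\phi(0)\|_\infty+\|\Delta(A\phi)\|+\|A\|\|z-\phi\|\le Cm^{3/10}.$$
The implicit preactivation is $(\gamma Az+\sigma(Wx))/\sqrt m$. So $w_k\cdot x\ge Cm^{-1/5}$ implies $D_{kk}=E_{kk}=1$, while $w_k\cdot x<0$ implies $E_{kk}=0$. Substitute into (2). The error bounds are preserved by convex combinations. ∎

### A.2 Proof of Lemma 3.1

Since $\mathbb P(\chi_j\ne0)\le b_j$, we have $|\Gamma_{ij}|\le\min(b_i,b_j)$. The Gram matrix of the indicators $\mathbf 1[w\cdot s_j>0]$ is
$$H_{ij}=\tfrac14+\tfrac1{2\pi}\arcsin(s_i\cdot s_j).$$
The $\chi_j$ are a unitriangular transform of these indicators, so $\det\Gamma=\det H$.

The first $j$ points are $b_j$-separated. By Assumption 2, their mutual inner products have modulus at most $1-b_j^2/8$. For $k\ge C/b_j^2$, the $(2k+1)$-th Hadamard power of their Gram matrix is thus $\succeq I/2$. The coefficient of $t^{2k+1}$ in $\arcsin t$ is positive and $\asymp k^{-3/2}$. Summing over these $k$, the leading $j\times j$ block of $H$ is $\succeq b_jI/C$. The $j$-th Cholesky pivot is therefore at least $b_j/C$, and $\det\Gamma\ge\prod_jb_j/C$.

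Put $B=\operatorname{diag}(b)$. Both $B^{-1/2}\hat\Gamma B^{-1/2}$ and $B^{-1}\hat\Gamma$ have bounded entries and determinant at least $1/C$. By Cramer's rule, their inverses are bounded. The first matrix is within $o(1)$ of a positive semidefinite one, so it is $\succeq I/C$. ∎

### A.3 Proof of Lemma 3.2

**Step 1: choice of scale.** Put $\eta=m^{-1/5}$ and $R=\eta\sqrt m$. By the pigeonhole principle, there is $\epsilon\in[\ell^8\eta,\ell^{24n^2}\eta]$ such that no distance between inputs lies in $(\ell^{-8}\epsilon,\ell^8\epsilon]$. Note that $\epsilon^3=o(\lambda_0)$.

The inputs split into clusters of diameter at most $\ell^{-8}\epsilon$. Choose one representative from each and order them as in Section 3.1. Put $d_{ij}=\|s_i-s_j\|$. Then $b_j\ge\ell^8\epsilon$, and $d_{ij}\ge\ell^8\epsilon$ for $i\ne j$. We use two facts repeatedly:

- If $\chi_j(w)\ne0$, then $|w\cdot s_j|\le b_j\|w\|$.
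- For $i\ne j$, the Gaussian vector $(w\cdot s_i,w\cdot s_j)$ has density at most $C/d_{ij}$.

The map $j\mapsto j'$ defines a tree. Let $\Xi_j$ be the sum of $r_ix_i$ over cluster $j$ and its descendants. If $w_k$ has constant sign on each cluster, then
$$G_k=\sum_j\chi_j(w_k)\Xi_j. \tag{7}$$
Define $\mu_j=m^{-1/2}\int\Xi_j\cdot s_j$. Suppose that on a finite interval $[0,t^*]$,
$$\int\|\dot\theta\|\le R,\qquad\sqrt{\lambda_0}\int\|r\|\le R,\qquad\sqrt{b_j}\int\|\Xi_j\|\le R,\qquad|\mu_j|\le\epsilon. \tag{8}$$
We show that all these inequalities are strict. By continuity, they then hold for all time.

**Step 2: classification of units.** Write $w=w_k(0)$. Call unit $k$ *exceptional* if one of the following holds:

(a) For some $i\ne j$, $\chi_j(w)\ne0$ and $|w\cdot s_i|\le\ell d_{ij}\eta/\sqrt{b_j}$.

(b) For some $i\ne j$, $|w\cdot s_i|\le\ell\epsilon$ and $|w\cdot s_j|\le\ell^{-4}d_{ij}$.

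(c) The length $l_k$ of the path $(w_k,u_k,v_k)$ on $[0,t^*]$ exceeds $\ell^{-8}$, or $\int_0^{t^*}\pi_k>\eta$.

By the two facts and Lemma 2.1(ii), the fractions satisfying (a) and (b) are $O(\ell^2\eta)$ and $O(\ell^{-3}\epsilon)$. Minkowski's inequality and (8) give $\sum l_k^2\le R^2$ and $\sum(\int\pi_k)^2\le C\eta^2/\lambda_0$. So (c) holds for a fraction $O(\ell^{16}\eta^2)$. The exceptional fraction is therefore $O(\ell^{-3}\epsilon)$.

Call a remaining unit *near* if $|w\cdot s_i|\le\ell\epsilon$ for some $i$, and *far* otherwise. The near fraction is $O(\ell\epsilon)$.

**Step 3: motion of units.** Suppose a non-exceptional unit has $|w_k\cdot s_j|\ge\epsilon$ for all $j$ throughout $[t',t]$. Then Lemma 2.2 and (7) apply. Write $s_i=s_j+(s_i-s_j)$ and integrate $\int c_k\,d\mu_j$ by parts to obtain
$$[w_k\cdot s_i]_{t'}^t=\sum_j\chi_j\Big(c_k(0)[\mu_j]_{t'}^t+O\big(d_{ij}\eta/\sqrt{b_j}\big)\Big)+O(\ell^{-8}\epsilon). \tag{9}$$
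For a far unit, the right side is $O(|w_k(0)\cdot s_i|/\ell)$, because (a) fails. Far units therefore keep their activation patterns.

Now let the unit be near $s_i$. As long as $|w_k\cdot s_i|\le2\ell\epsilon$, every $j\ne i$ satisfies
$$|\Delta(w_k\cdot s_j)|\le3\ell\epsilon+\ell^{-8}d_{ij}\le4\ell^{-7}d_{ij}. \tag{10}$$
Since (b) fails, $|w_k\cdot s_j|\ge\ell^{-4}d_{ij}/2$. Consequently, $\chi_j(w_k(t))\ne0$ forces $d_{ij}\le4\ell^5b_j$, and hence $d_{ij}\eta/\sqrt{b_j}\le\epsilon$. By (9), $w_k\cdot s_i$ changes by $O(\epsilon)$ during any excursion outside $[-\epsilon,\epsilon]$. Its modulus never reaches $2\ell\epsilon$, so (10) holds throughout.

**Step 4: bound on $\mu$.** Let
$$\hat\Gamma_{ij}=\frac1m\sum_{k\text{ far}}c_k(0)^2\chi_i\chi_j=2\Gamma_{ij}+O(\ell\epsilon).$$
Lemma 3.1 applies to this matrix. Put $h_k=c_k(\sigma(w_k\cdot s_j)-\sigma(w_k\cdot s_{j'}))$. The predictions are $O(\ell)$ by (4), so Lemma 2.2 gives
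$$\frac1m\sum_k\Delta h_k=O(\ell/\sqrt m)=o(b_j\epsilon).$$
We split this sum by class.

*Exceptional units.* Here $|h_k|\le C\ell b_j(1+l_k^2)$. They contribute $O(\ell b_j(\ell^{-3}\epsilon+\eta^2))=o(b_j\epsilon)$.

*Near units.* If $\chi_j(w_k(t))$ is always zero, then $\Delta h_k=O(\ell^{-7}b_j)$. Otherwise $d_{ij}\le4\ell^5b_j$, and Step 3 gives $\Delta h_k=O(\ell^{-2}b_j)$. They contribute $O(b_j\epsilon/\ell)$.

*Far units.* Here $h_k=c_k\big(\chi_jw_k\cdot s_j+\mathbf 1[w_k\cdot s_{j'}>0]\,w_k\cdot(s_j-s_{j'})\big)$, so
$$\Delta h_k=c_k(0)\chi_j\,\Delta(w_k\cdot s_j)+O(\ell b_jl_k).$$
The last term averages to $O(\ell b_j\eta)$. For $i\ne j$, the fraction of units with $\chi_i\chi_j\ne0$ is $O(\ell^2b_ib_j/d_{ij})$. Inserting (9), the far units contribute $(\hat\Gamma\mu)_j+O(\ell^2b_j\eta+\ell^{-8}b_j\epsilon)$.

Thus $(\hat\Gamma\mu)_j=o(b_j\epsilon)$ for every $j$, and Lemma 3.1 gives $\|\mu\|_\infty=o(\epsilon)$.

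**Step 5: gradient lower bound.** Define
$$Q=\frac1m\sum_{k\text{ far, strong}}\Big(4\|G_k\|^2+2(G_k\cdot w_k(0))^2\Big).$$
Since $l_k=o(1)$, Lemma 2.2 gives $\|\dot\theta\|\ge(1-o(1))\sqrt Q-C\|r\|/\sqrt m$. Lemma 3.1 and (7) give $Q\ge\sum_jb_j\|\Xi_j\|^2/C$.

Let $f_k=\sum_ir_i\sigma(w_k(0)\cdot x_i)$. For far units, $f_k=G_k\cdot w_k(0)$. For every unit,
$$|f_k|\le\ell\sum_j\|\Xi_j\|+C\ell^{-7}\epsilon\|r\|.$$
The units that are not far therefore contribute $o(Q)+o(\lambda_0)\|r\|^2$ to $\frac2m\sum f_k^2$. Lemma 2.1(iii) now gives $Q\ge(\frac34-o(1))\lambda_0\|r\|^2$. Hence
$$\|\dot\theta\|^2\ge\tfrac12\lambda_0\|r\|^2,\qquad\sqrt{b_j}\|\Xi_j\|\le C\|\dot\theta\|.$$
By (4), $\frac d{dt}\|r\|\le-\sqrt{\lambda_0/2}\,\|\dot\theta\|$. So $\int\|\dot\theta\|\le C\ell/\sqrt{\lambda_0}=o(R)$, and the first three inequalities in (8) are also strict. ∎

### A.4 Proof of Lemma 3.3

The following notation is also used in A.5. Write $w=(b,\beta,w_3,w_4)$. Number the groups $g=1$ for the triple, $g=2$ for the pair, and $g=3,4$ for the pins. Their centers are $s_1=e_1$, $s_2=e_3$ and $s_{3,4}=x''_\pm$. For a residual $r$, put
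$$\omega=\frac{r_1-r_{-1}}2,\qquad\psi=\frac{r'_--r'_+}2,\qquad q=\frac{\xi\cdot(r_{-1},r_0,r_1)}{\|\xi\|^2}.$$
Define $\mu\in\mathbb R^4$ by
$$\Xi_g=\sum_{i\in g}r_ix_i=\mu_gs_g+\tau_ge_2,\qquad\tau=(2\omega\sin\delta,\,-2\psi\sin a,\,0,\,0).$$
Let $\nu=\|\mu\|+\delta|\omega|+a|\psi|$ and $r^\circ=r-q\xi$, where $\xi$ is extended by zero. Then $\nu\asymp\sum_g\|\Xi_g\|$ and $\nu\ge a\|r^\circ\|/C$.

Let $f_r(w)=\sum_ir_i\sigma(w\cdot x_i)$. For each $g$, there are two balls of radius $1/C$ near the unit sphere on which $f_r$ is linear, with gradients differing by $\Xi_g$. So $\nu\le C\|f_r\|$ in Gaussian $L^2$. Also $\|f_{r^\circ}\|\le C\nu$, and
$$f_\xi=(|\beta|\sin\delta-|b|\cos\delta)^+,\qquad\|f_\xi\|^2\asymp\delta^3.$$
It follows that $a\|r^\circ\|+\delta^{3/2}|q|\le C\|f_r\|$, so $\lambda_0\ge\delta^3/C$. Testing with $r=\xi$ gives the reverse bound. ∎

### A.5 Proof of Lemma 3.4

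Here $\tilde O$ hides powers of $\ell$ whose exponents do not depend on $K$. We take $K$ so large that all these powers are $o(\Lambda^{1/20})$. From (6),
$$\frac1{a\sqrt m}=L\delta,\qquad\frac{\delta^2}a=\frac\rho\Lambda,\qquad\frac a\delta=\Lambda\rho,\qquad\delta^3\sqrt m=\frac\rho{\Lambda L}.$$
Put $T=a^{-2}$, $\Pi(t)=1-e^{-3t/T}$ and $\epsilon=\Lambda^{1/2}\delta$.

A unit is *inside* at time $t$ if $|b|<|\beta|\tan\delta$. It is *far* if initially $|w\cdot s_g|>10\ell\delta$ for all $g$. It is *irregular* if initially $|b|\le10\ell\delta$ and one of the following holds:
$$\min(|w_3|,|w_4|)\le\epsilon,\qquad\Big|\frac{|b|}{\tan\delta}-|\beta|\Big|\le\epsilon,\qquad\frac{|b|}{\tan\delta}\le|\beta|\le\sqrt\epsilon.$$
It is *regular* if it starts inside and is not irregular. By Lemma 2.1(ii), $O(\ell\delta m)$ units are not far, and $O(\ell\delta\epsilon m)$ are irregular.

We work on the maximal interval $[0,t^*]\subset[0,\delta^{-3.9}]$ on which
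$$\int(\|\dot\theta\|+\nu)\le\frac{\ell^3}a,\quad\int\|\mu\|\le\delta\sqrt m,\quad\delta\!\int|q|\le\delta^{0.05}\sqrt m,\quad\delta\!\int|q|\,\mathbf 1[k\text{ inside}]\le\frac1a. \tag{11}$$
The last condition is imposed for every unit that is not irregular. Steps 2 and 7 show that all these inequalities are strict.

**Step 1: linear response.** Put $\nu_k=\nu+\delta|q|\mathbf 1[k\text{ inside}]$. By (5),
$$|\dot c|\le C\|w\|\nu_k/\sqrt m,\qquad|\dot\beta|\le C|c|\nu_k/\sqrt m.$$
On the boundary $|b|=|\beta|\tan\delta$, the vanishing preactivation has derivative zero almost everywhere. This bounds the fractional force by $C\nu$, so the estimates hold there too.

The velocity of $w_4$ is $O(|c|\|\mu\|/\sqrt m)$. The same is true of $b$ when $|b|>|\beta|\tan\delta$, and of $w_3$ when $|w_3|>|\beta|\tan a$. So (11) implies that far units keep their patterns, and
$$\|\Delta w\|+\operatorname{TV}(c)+\operatorname{TV}(\beta)\le\begin{cases}\ell^5L\delta&\text{for units that are not irregular},\\ \delta^{0.04}&\text{for irregular units}.\end{cases} \tag{12}$$
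Comparing strong far units in the two balls of A.4 gives $\nu\le C\|\dot\theta\|$.

On group $g$, the far units compute a linear function $\vartheta_g\cdot x$. Writing $\mathbf 1_g=\mathbf 1[w\cdot s_g>0]$, we have
$$\dot\vartheta_g=\sum_h\Big(M_{gh}+O(\ell^6L\delta)\Big)\Xi_h,\qquad M_{gh}=2\,\mathbb E\big[\mathbf 1_g\mathbf 1_h(I+ww^T)\big].$$
Let $t_{gh}=s_g\cdot s_h$ and $p_{gh}=(\pi-\arccos t_{gh})/2\pi$. Gaussian integration gives
$$\mathcal K_{gh}:=s_g^TM_{gh}s_h=4t_{gh}p_{gh}+\tfrac1\pi\sqrt{1-t_{gh}^2},\qquad e_2^TM_{gh}s_h=O(\kappa).$$
For $h\le2$, it also gives $s_g^TM_{gh}e_2=4p_{gh}\,s_g\cdot e_2$. For $g,h\le2$, it gives $e_2^TM_{gh}e_2=4p_{gh}$.

All predictions are $O(\ell)$ by (4). The units that are not far contribute $O(\ell^2\delta\sqrt m)$ to the slope across the triple or the pair. By (12), they change each prediction by $O(\ell^7\delta/a)$. Let bars denote time integrals. Integrating the two slope equations gives
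$$2\bar\tau_1+\bar\tau_2=O(\ell^{-10}/a),\qquad\psi=1+a(\bar\tau_1+2\bar\tau_2)+O(\ell^{-10}).$$
Hence $\psi=1-3a^2\int\psi+O(\ell^{-10})$. Integrating the four equations for $s_g\cdot\vartheta_g$ gives
$$\mathcal K\bar\mu=\kappa\big(\tfrac32\bar\tau_1+\bar\tau_2\big)(0,0,1,1)^T+O(\ell^{-10}\kappa/a).$$
Up to $O(\kappa^2)$, the matrix $\mathcal K$ has diagonal $2$, entries $\mathcal K_{13}=\mathcal K_{14}=(\frac32+\frac1\pi)/\sqrt2$, and all other upper entries $1/\pi$. It is positive definite. Solving these equations yields
$$\begin{aligned}\psi&=1-\Pi+O(\ell^{-10}),\qquad a(\bar\tau_1,\bar\tau_2)=\big(\tfrac13,-\tfrac23\big)\Pi+O(\ell^{-10}),\\ \frac{6a}\kappa\bar\mu&=\Pi\mu^*+O(\ell^{-10}),\qquad\mu^*\approx(1.944,\ 0.179,\ -1.534,\ -1.534).\end{aligned} \tag{13}$$
The signs needed later are
$$\mu_3^*/\sqrt2<0<\mu_1^*+\mu_3^*/\sqrt2. \tag{14}$$

Consider a unit with $|b(0)|\le10\ell\delta$ that is not irregular. By (12), it is always active on exactly one pin, and it keeps its pattern on the pins and the pair. If it starts outside, integration by parts and (13) show that $b$ moves by $\tilde O(\delta^2)=o(\delta\epsilon)$. Thus only regular and irregular units are ever inside.

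**Step 2: bounds on $\mu$.** With $\mathsf N\approx\operatorname{diag}(3,2,1,1)$,
$$\dot\mu=-\mathsf N\mathcal K\mu+\tilde O(\delta)\nu+O\Big(m^{-1/2}\sum_{k\text{ not far}}\big(|\dot c_k|\|w_k\|+|c_k|\|\dot w_k\|\big)\Big).$$
The linear part is exponentially stable. The last term is $\tilde O(\delta)$ by (5), and $\tilde O(\sqrt\delta)\|\dot\theta\|$ by Cauchy–Schwarz. Therefore
$$\|\mu(t)\|=\tilde O(\delta)\ \text{ for }t\ge\ell^2,\qquad\int\|\mu\|=\tilde O(\sqrt\delta/a). \tag{15}$$
This makes the second inequality of (11) strict.

Call $t$ *early* if $t\le T/50$ and $\int(|\omega|+|q|)\le\Lambda^{1/4}/a$. At early times, the first bound in (12) holds for every unit, and we claim that
$$\int\|\mu\|=\tilde O(\Lambda^{1/4}\delta/a). \tag{16}$$
The velocity bounds give this for the terms in $\dot c$, $\dot\beta$ and $\dot w_4$. The definition of early gives it for $\dot b$. For $\dot w_3$, there are three cases.

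- Weak units have $c^2=\tilde O(\delta^2)$, so they contribute $\tilde O(\delta^3T)$.
- A strong unit with $|\beta(0)|\le L^2\delta$ can reach $|w_3|\le|\beta|\tan a$ only if $|w_3(0)|=\tilde O(\delta^2)$, by (13). Such units contribute $\tilde O((\delta^3+m^{-1/2})T)=\tilde O(\delta/a)$.
- For any other strong unit, $\dot w_3$ is $O(\|\mu\|/\sqrt m)$ plus a term of fixed sign, since $\psi>0$. That term acts only when $|w_3|\le2\ell a$. Hence $\operatorname{TV}(w_3)\le C\ell a+C\int\|\mu\|/\sqrt m$.

Summing proves (16).

**Step 3: kink coordinates.** A regular unit keeps the sign $\varsigma$ of $\beta$. While it is inside,
$$\sqrt m\,\dot b=c\big(\varsigma F\cos\delta+O(\|\mu\|)\big). \tag{17}$$
Here $F=\omega+q$ in the *right cell* $b\beta<0$, and $F=\omega-q$ in the *left cell* $b\beta>0$. At $b=0$, $F$ lies between these values. A positive $F$ drives the unit toward $b=\operatorname{sign}(c\beta)|\beta|\tan\delta$. We call this its *exit* side, and the opposite side its *entry* side.

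For a strong regular unit, let $\zeta$ be $\operatorname{sign}(c\beta)\,b/\tan\delta$, clipped to $[-|\beta|,|\beta|]$. Its contributions to $\hat y_1-\hat y_{-1}$ and to $\xi\cdot\hat y$ are exactly
$$\frac{\sin\delta}{\sqrt m}(|c|\zeta+c\beta)\qquad\text{and}\qquad\frac{\sin\delta}{\sqrt m}\,c\,(|\beta|-|\zeta|).$$
Define the total remaining distance
$$\mathcal D=\frac{2\sin\delta}{\sqrt m}\sum_{\text{strong regular}}(|\beta|-\zeta)\ge0.$$

Irregular units contribute $\tilde O(\delta^2\epsilon\sqrt m)=o(\rho)$ to both quantities. Weak regular units contribute $\tilde O(\delta^3\sqrt m)=o(\rho)$, as do the changes in $c$ and $\beta$ of the remaining units that are not far. Step 1 therefore gives
$$[\omega]_{t'}^t=\int_{t'}^t(2a\delta\psi-4\delta^2\omega)+\tfrac12[\mathcal D]_{t'}^t+o(\rho),\qquad|q-\rho|\le\mathcal D+o(\rho). \tag{18}$$
If no regular unit is inside, then $q=\rho+o(\rho)$.

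At early times we need the differential form. Put $U=2\cos\delta/(\sqrt m\tan\delta)$. By (16) and (17), a strong regular unit that is inside satisfies $\dot\zeta=UF$, up to an error whose absolute integral is $\tilde O(\Lambda^{1/4}\delta)=o(\epsilon)$. Let
$$J_{R,L}=\frac{2\sin\delta}{\sqrt m}\,U(\omega\pm q)\cdot\#\{\text{strong regular units in the right, left cell}\}.$$
Up to errors of absolute integral $o(\rho)$,
$$2\dot\omega=4a\delta\psi-8\delta^2\omega-J_R-J_L,\qquad\|\xi\|^2\dot q=J_L-J_R,\qquad\dot{\mathcal D}=-J_R-J_L. \tag{19}$$
The largest error comes from the irregular units and is $\tilde O(\delta\epsilon\Lambda^{1/4}/a)=\tilde O(\Lambda^{-1/4}\rho)$. Units sitting on a cell boundary contribute only to the errors.

Let $J_s$ and $J_f$ be the fluxes in the cells with forces $\omega-|q|$ and $\omega+|q|$. Put $V=\|\xi\|^2|q|+4\omega^-$, so that $V(0)=O(\rho)$. Since $\psi>0$, up to the same errors,
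$$\dot V\le\begin{cases}J_s-J_f,&\omega\ge0,\\3J_s+J_f,&\omega<0.\end{cases} \tag{20}$$
In both cases, each unit contributes at most its own flux to the right side. Indeed, $J_f\ge0$ in the first case and $J_s\le0$ in the second.

**Step 4: most strong kinks leave.** Define
$$S=U\!\int\omega^+,\qquad\mathcal E=\epsilon+U\!\int(|q|+\omega^-),\qquad N(S)=\mathbb E(2|Z|-S)^+,\quad Z\sim N(0,1).$$
Also put
$$m_0=\frac{m\tan\delta}{4\sqrt{2\pi}},\qquad B=\frac{2m_0\sin\delta}{\sqrt m},\qquad\epsilon_0=\frac\rho B\asymp\Lambda L\delta.$$
Let $t_1$ be the first time at which $\mathcal E=\ell^{-4}$, or $N(S)=\ell^6\epsilon_0$, or $t=T/100$. Until then $S\le C\sqrt\ell$, so these times are early. Until a strong regular unit first ceases to be inside,
$$|\zeta-\zeta(0)-S|+|\Delta\beta|\le\mathcal E.$$

Call a strong regular unit *fresh* if it has not yet reached its exit side. Let $\mathcal E_0=\sup_{[0,t]}(\mathcal E-S)$. A unit starting more than $\mathcal E_0$ from its entry side cannot first leave through that side. Such a unit is fresh if $\zeta(0)+S+\mathcal E<|\beta(0)|$, and is not fresh if $\zeta(0)+S-\mathcal E>|\beta(0)|$. While it is fresh, its cell is determined unless $|\zeta(0)+S|\le\mathcal E$.

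For each sign of $c$, the initial points $(\zeta,|\beta|)$ have intensity $m_0\,d\zeta\otimes\operatorname{Law}(|Z|)$. On the regions just described, the counting error is $o(m_0\epsilon_0)$ by Lemma 2.1(ii), even after irregular units are removed. Each cell contains the units with $\zeta<0$ of one sign of $c$, and those with $\zeta>0$ of the other. The numbers $m_0n_R$ and $m_0n_L$ of fresh units in the two cells therefore obey
$$N(S+\mathcal E)-e\le n_R,n_L\le N(S-\mathcal E)+e,\qquad e=C\big(\mathcal E\,\mathbb P(|Z|>S-1)+\mathcal E_0+\epsilon_0\big).$$

The function $\mathsf g(S)=\mathbb P(|Z|>S-1)/N(S)$ is bounded and integrable on $[0,\infty)$. While $S\le1$, the bound $\mathcal E_0\le\mathcal E$ gives
$$e\le C(\mathsf gN\mathcal E+\epsilon_0).$$
Estimate (21) below, applied first on that interval, gives $\mathcal E\le C\epsilon_0$ there. Since $\mathcal E<1$, the quantity $\mathcal E_0$ does not increase afterwards. So the displayed bound on $e$ holds up to $t_1$.

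The logarithmic derivatives of $N$ and $|N'|$ are $O(1+S)$. Consequently,
$$n_R,n_L=(1+O(\ell^{-3}))N,\qquad|n_R-n_L|\le(2+C\ell^{-3})\mathcal E|N'|+2e.$$
Fresh units thus contribute at most $B\big(|n_R-n_L|\dot S-(2-C\ell^{-3})N\dot{\mathcal E}\big)$ to (20). The flux of the other strong regular units, integrated from their first exit times, is $-Y+o(\rho)$. Here $Y\ge0$ is their part of $\mathcal D$. Integrating (20),
$$\frac{V+Y}B+(2-C\ell^{-3})\!\int N\,d\mathcal E\le(2+C\ell^{-3})\!\int\mathcal E|N'|\,dS+C\!\int\mathsf gN\mathcal E\,dS+C\epsilon_0(1+S).$$

The leading integrals cancel, because
$$\int N\,d\mathcal E=N\mathcal E-N(0)\epsilon+\int\mathcal E|N'|\,dS.$$
Put $\mathcal Z=\sup_{[0,t]}N\mathcal E$. Then $\int\mathcal E|N'|\,dS\le\mathcal Z\log(N(0)/N)\le C\ell\mathcal Z$, so the remainder can be absorbed. Gronwall's inequality in $S$ gives
$$(V+Y)/B+\mathcal Z\le C\epsilon_0(1+S)\le\ell\epsilon_0. \tag{21}$$

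In particular $\mathcal E\le\ell^{-5}$, which excludes the first stopping condition. If $t_1=T/100$, then $\int2a\delta\psi\ge L\delta^2\sqrt m/C$. Every other term in the first relation of (18) is $O(\ell^2\delta^2\sqrt m)$, a contradiction. Hence $N(S(t_1))=\ell^6\epsilon_0$. Only $\tilde O(m_0\epsilon_0)$ fresh units remain, and $V+\mathcal D=\tilde O(\rho)$ at $t_1$.

**Step 5: the slope residual dominates.** By (19) and (20), $V+\mathcal D$ increases by at most $o(\rho)$ over early times. Let $t_2\ge t_1$ be the first time at which $\omega\ge\Lambda^{1/10}\rho$. By (18),
$$t_2-t_1\le C\Lambda^{1/10}\frac{\rho}{a\delta},\qquad\int_{t_1}^{t_2}(|\omega|+|q|)\le\frac{C\Lambda^{1/5}}a.$$
So $t_2$ is reached at an early time. Also $t_2\ge\ell^2$, because $S(t_1)\ge1$.

Suppose that $\omega\ge\frac12\Lambda^{1/10}\rho$ and $|q|\le\Lambda^{1/20}\rho$ on $[t_2,t]$, where $t\le T$. By (15) and (17), regular units that are inside move only toward their exits. So $\mathcal D$ stays $\tilde O(\rho)$. By (18), $\omega$ then stays within $\tilde O(\rho)$ of the solution of $\dot\omega=2a\delta\psi-4\delta^2\omega$ started at $t_2$. This improves both assumptions, so they hold on all of $[t_2,T]$. Moreover,
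$$|q|=\tilde O(\rho)\ \text{ on }[0,T],\qquad\omega\asymp a/\delta\ \text{ on }[T/30,T]. \tag{22}$$

**Step 6: weak units acquire a sign.** Put $\bar c=1$ for strong units and $\bar c=L\delta|\beta(0)|$ for weak units. We claim that each regular unit has a sign $\pm$ such that
$$\pm c\ge-o(\bar c)\ \text{ always},\qquad\pm c\ge\bar c/C\ \text{ for }t\ge T/10,\qquad\operatorname{TV}(c)\le\ell^4\bar c. \tag{23}$$
The claim is made up to time $T$, and afterwards for as long as the unit is not inside. For strong units, it follows from (12). For weak units, the $\mu$ terms in $\dot c$ have absolute integral $\tilde O(\delta^{3/2})=o(\bar c)$, by (15) and $|\beta(0)|>\sqrt\epsilon$. With (11), this gives the bound on $\operatorname{TV}(c)$.

Suppose a weak unit is active on the pair. Apart from the $\mu$ terms, the triple contributes at most $2|\beta|\omega^+\sin\delta+C\delta|\beta q|$ to $\varsigma\sqrt m\,\dot c/2$, and the pair contributes $|\beta|\tau_2$. On $[0,T]$, we have $\delta\int(|q|+\omega^-)=o(1/a)$. So (13) gives
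$$\varsigma c\le2\bar c\big(\tfrac13\Pi-\tfrac23\Pi+o(1)\big).$$
After $T$, its increments are $2\bar c$ times those of $-\Pi/3$ or $-2\Pi/3$, up to $o(\bar c)$. This proves (23) in this case.

Now suppose the weak unit is inactive on the pair. Put $P=\max(w\cdot x_1,w\cdot x_{-1})$, so that $P(0)\ge P_0:=\epsilon\sin\delta$. On $[0,T]$, we have $\operatorname{TV}(w)=\tilde O(\delta)$. By (13) and integration by parts, the pin contributes $\tilde O(\delta^2)=o(P_0)$ to $c$. Up to time $t_2$, both $|c|$ and $|\Delta P|$ are $\tilde O(\Lambda^{1/4}\delta^2)=o(P_0)$.

Use the time variable $s=m^{-1/2}\int_{t_2}^t\omega$. Up to the error $o(P_0)$ from the pin, $\varsigma c$ is nondecreasing on $[t_2,T]$. While the unit is inside,
$$\frac{d(\varsigma c)}{ds}=(2+o(1))P,\qquad\frac{dP}{ds}=(1+o(1))\varsigma c.$$
While it is active on the whole triple, the first derivative is at least $P_0$. It follows that $P\ge P_0/2$ throughout, and $\varsigma c\ge P_0/2$ for $s\ge1$. Then $P+\varsigma c$ grows exponentially until the unit is active on the whole triple, which happens by $s=C\ell$.

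By (22), $s(T/20)\ge L/C$. The unit is therefore active on the whole triple from time $T/20$ on. The later increments of $\varsigma c$ are those of $2\bar c\,\Pi/3$, up to $o(\bar c)$. This proves (23).

**Step 7: the kinks stay out.** Call a regular unit *positive* or *negative* according to its sign in (23). Suppose that on $[t',t]$ it follows the vector field of one of the two outside regions. Then $\sqrt m\,\dot b/c$ equals $\mu_g\cos\kappa/\sqrt2$, where $g$ is its active pin, plus $\mu_1$ if $b>0$. By (13), (14), (23) and integration by parts, its margin satisfies
$$\Big[|b|-|\beta|\tan\delta\Big]_{t'}^t=C_\pm\,\kappa L\delta\Big(\int_{t'}^tc\,d\Pi+o(\bar c)\Big). \tag{24}$$
Here $C_\pm>0$ depends only on the sign of $b$. So positive units drift away from the triple and negative units drift toward it.

On $[T/10,T]$, a regular unit that is inside reaches its exit within time $CT/L^2$, by (17), (22) and (23). It cannot re-enter from there during this interval.

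Consider a unit on its entry side at time $T/10$, and the gradient descent trajectories that converge to the flow. Suppose that in infinitely many of them the unit has a mixed pattern on the triple at some step in $[T/10,T/5]$. It then crosses at a speed bounded below, so the limit reaches its exit by $T/4$.

Otherwise, the limit follows the entry-side field throughout $[T/10,T/5]$. For a negative unit this is impossible: apply (24) from its last contact with the boundary before $T/10$. For a positive unit, (24) gives a margin of at least $\bar c\kappa L\delta/C$, which is never lost.

A positive unit on its exit side gains such a margin during $[T/4,T]$, because any force on the exit boundary points outward. So at time $T$ no regular unit is inside, every positive unit has a permanent margin, and every negative unit is on its exit side.

Let $t\ge T$, and suppose no regular unit has been inside since $T$. Then $q=\rho+o(\rho)$, and $\mathcal D$ has changed by $o(\rho)$. By (13), (18) and (22), $|\omega|\le Ca/\delta$. If $\psi$ ever vanishes, then $\|r\|\le Ca/\delta$ at that time, and hence at all later times. Thus $\psi\ge-Ca/\delta$, and (18) gives
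$$\omega\ge-C(a/\delta)^2-o(\rho)=-o(\rho).$$
The exit side of a negative unit adjoins the right cell, where $F=\omega+q\ge\rho/2$. By (15) and (17), this force pushes the unit back out. Positive units are kept out by (24). By continuity, no regular unit is inside on $[T,t^*]$, and $q=\rho+o(\rho)$ there.

It remains to make (11) strict. Its last two conditions follow from $|q|=\tilde O(\rho)$, since regular units are inside only before $T$ and $\delta\rho T=1/(a\Lambda)$. For the first, (4) and $\|\dot\theta\|\ge a\|r^\circ\|/C$ give
$$\tfrac d{dt}\|r\|^2\le-\frac{a^2}C\big(\|r\|^2-7\rho^2\big)\qquad\text{for }t\ge T.$$
So $\|r\|\le3\rho$ from time $\ell^2T$ on. By (4) and Cauchy–Schwarz,
$$\int\|\dot\theta\|\le\ell\sqrt{\ell^2T}+3\rho\,\delta^{-1.95}=O(\ell^2/a).$$
Since $\nu\le C\|\dot\theta\|$, the first condition is strict too. Hence $t^*=\delta^{-3.9}$, and $q=\rho+o(\rho)$ on $[T,t^*]$ is the assertion of the lemma. ∎

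### A.6 Proof of Theorem 3.3

(i) Suppose the claim fails along a sequence $(\alpha_j,\gamma_j)$ with $\alpha_j\to0$. Stop the iterates when they leave the ball of radius $2m^{3/10}$ about $\theta(0)$, and pass to a subsequence along which $\gamma_j$ and the trajectories converge. The right side of (3) is convex, locally bounded, and has closed graph in $(\theta,\gamma)$. The limit therefore solves (3). By Lemma 3.2 it is never stopped, and it contradicts Theorem 3.1.

(ii) First take $\gamma=0$. The same compactness argument, with Lemma 3.4, shows the following on the event of Lemma 2.1: for all small enough $\alpha$, we have $\|r^{(j)}\|^2>4\delta$ for $j\le\lambda_0^{-5/4}/\alpha$. By Fatou's lemma, this has probability above $0.995$ for all $\alpha$ below a deterministic threshold.

Fix $u(0)$, $v(0)$ and a finite sequence of activation patterns. Each preactivation along that sequence is a polynomial in $(\alpha,W(0))$, equal to $w_k(0)\cdot x_i$ at $\alpha=0$. For all but finitely many $\alpha$, it is a nonzero polynomial in $W(0)$. So for $\alpha$ outside a countable set, almost surely no preactivation ever vanishes.

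For such $\alpha$, formula (2) shows that each iterate is continuous in $\gamma$ at $\gamma=0$. Only finitely many steps are involved, so a second application of Fatou's lemma gives $\gamma_0$. ∎
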